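\documentclass[3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cl}[1]{\overline{#1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{On the existence of robust implementations of hybrid control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An implementation makes a hybrid control system deterministic by shrinking its flow and jump sets. We study when this can be done robustly, for systems with closed sets, continuous maps and unique flows, under perturbations of the whole state and over finite horizons. On an invariant set with complete solutions, a local condition is shown to be necessary and sufficient for every point to admit a robust implementation. Under this condition, a single implementation is robust at almost every point, for any prescribed $\sigma$-finite measure on a $\sigma$-compact subset. ``Almost every'' cannot be replaced by ``every'', and the result covers systems whose jumping-first and flowing-first implementations are robust nowhere. Ba\~nos, Dav\'o and C\'anovas stated that strong robustness makes these two implementations robust. We show that this is false in general: a strongly robust system may have no robust implementation. We prove their statement on invariant sets and, for all implementations, when the flow and jump sets have disjoint interiors. In both cases, strong robustness to right-continuous perturbations is characterized exactly.
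\end{abstract}

\end{frontmatter}

\noindent{\em Notation}: $\N=\{0,1,\dots\}$, $|x|$ is the Euclidean norm, and $\B=\{x:|x|\le1\}$. We write $\cl S$ and $\inte S$ for the closure and the interior of a set $S$. A set is $\sigma$-compact if it is a countable union of compact sets, as are all open and all closed subsets of $\R^n$.

\section{Introduction}

The setting of this work is the Hybrid Inclusions framework \cite{GST}; the notions that we need from it are collected in Appendix A. We consider hybrid systems $\cH=(C,f,D,g)$ on $\R^n$,
\begin{equation}\label{eq:H}
\cH:\ \begin{cases}\dot x=f(x), & x\in C,\\ x^+=g(x), & x\in D.\end{cases}
\end{equation}
{\em Throughout, $C$ and $D$ are closed, $f,g:\R^n\to\R^n$ are continuous, and two solutions to $\dot z=f(z)$ that start at the same point and remain in $C$ agree on their common interval.} The first two requirements are the hybrid basic conditions. They ensure that slightly perturbed solutions stay close to some nominal solution \cite{GT,GST}. Which nominal solution is approached may depend on the perturbation, because at some states both flowing and jumping are allowed.

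A controller has to make that choice. Ba\~nos, Dav\'o and C\'anovas \cite{BDC} called the resulting deterministic system an {\em implementation}, and asked whether implementations inherit robustness. They found examples in which none does, and introduced {\em strong robustness} as a remedy. Their main result \cite[Prop.~4.2]{BDC} states that if $\cH$ is strongly robust for a compact set of initial points, then its jumping-first and flowing-first implementations are robust for that set. This gives no necessary condition, and says nothing about other implementations.

Our main result is an exact condition for the existence of robust implementations on an invariant set. For $S\subset C$, let $V(S)$ be the set of points from which $\dot z=f(z)$ has a solution $z:[0,r]\to S$ for some $r>0$. Define
\begin{equation}\label{eq:core}
C_0=\cl{C\setminus D},\qquad D_0=\cl{D\setminus V(C)}.
\end{equation}
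Arbitrarily small noise can forbid a jump on $C_0$, and can force a jump on $D_0$. Let $X$ be a set from which all maximal solutions are complete and remain in $X$. We prove that every point of $X$ admits a robust implementation if and only if
\begin{equation}\label{eq:main}
X\cap D_0\cap V(C_0)=\varnothing .
\end{equation}
In that case, given a $\sigma$-finite measure on a $\sigma$-compact subset of $X$, one implementation is robust at almost every point (Theorem~\ref{th:main}). The sets need not be smooth, $g$ need not be injective, and Zeno solutions are allowed. Condition \eqref{eq:main} is strictly weaker than strong robustness on $X$. It holds, for instance, whenever $X\subset\inte C\cup\inte D$. If in addition $f$ and $g$ are locally Lipschitz, the error is linear in the size of the perturbation.

We also correct and sharpen \cite[Prop.~4.2]{BDC}. As stated, it is false (Sections~\ref{sec:ex1} and~\ref{sec:ex2}). It is true on invariant sets, where it has a converse for right-continuous perturbations if $X\subset\inte(C\cup D)$ (Proposition~\ref{pr:inv}). If $\inte C\cap\inte D=\varnothing$, it is true for every compact set and extends to all implementations (Proposition~\ref{pr:disj}).

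Several earlier results are close to ours. Sanfelice, Goebel and Teel \cite{SGT} identified the limits of solutions under vanishing noise with the solutions to the regularized system; our test for a {\em given} implementation (Proposition~\ref{pr:test}) is an application of their idea. Continuous dependence and continuous selections of solutions were obtained under transversality-type hypotheses in \cite{Tav,Lyg,BA}, and robust detection of jumps on surfaces in \cite{CS}. Approximation of every nominal solution was studied by Cai, Goebel and Teel \cite{CGT}, and by Alt{\i}n and Sanfelice \cite{AS}, who give necessary conditions and sufficient conditions, also for set-valued data. Existence of solutions under a prescribed input is treated in \cite{Hee}. In these works the switching sets are given. In Theorem~\ref{th:main} they have to be constructed, and transversality is obtained instead of assumed.

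Section 2 recalls the two robustness properties. Section 3 tests a given implementation and presents the counterexamples. Section 4 contains the existence theorem and its relationship with strong robustness.

\section{Preliminaries and background}

As in \cite{BDC}, the perturbed system is
\begin{equation}\label{eq:pert}
\cH_{\delta n}:\ \begin{cases}\dot x=f(x+e_1)+e_2, & x+e_1\in C,\\ x^+=g(x+e_1)+e_3, & x+e_1\in D,\end{cases}
\qquad (e_1,e_2,e_3)=\delta n .
\end{equation}
The signal $n=(n_1,n_2,n_3)$ is {\em admissible} if each $n_k:\R_{\ge0}\times\N\to\B$ is measurable in $t$. It is {\em right-continuous} if, moreover, each $n_k(\cdot,j)$ is right-continuous. We call $x+e_1$ the {\em measured state}. Whenever we construct a perturbation, its unspecified values are zero.

Measurement noise and actuator disturbances in a loop formed by a continuous-time plant and a hybrid controller are a special case of \eqref{eq:pert} \cite[Sec.~2]{BDC}. Our sufficient conditions therefore apply to them. Our necessary conditions refer to the full model \eqref{eq:pert}, in which every state component can be perturbed.

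We say that $\cH$ is {\em forward complete} from $K\subset C\cup D$ if all maximal solutions from $K$ are complete. In the next two definitions, taken from \cite{BDC}, $K$ is compact and the system is forward complete from $K$. The first one is also used when the flow and jump sets are not closed.

\begin{definition}[Robustness]\label{def:rob}
$\cH$ is robust for $K$ if, given $\varepsilon>0$ and $(T,J)$, there is $\delta^*>0$ such that for all $\delta\in(0,\delta^*]$ and all admissible $n$, every maximal solution to $\cH_{\delta n}$ from $K+\delta\B$ is $(T,J,\varepsilon)$-close to some solution to $\cH$ from $K$.
\end{definition}

\begin{definition}[Strong robustness]\label{def:strong}
$\cH$ is strongly robust for $K$ if it is robust for $K$ and, given $\varepsilon>0$ and $(T,J)$, there is $\delta^*>0$ such that for all $\delta\in(0,\delta^*]$, all admissible $n$, all $\xi\in K$ and all $\xi'\in\xi+\delta\B$, every maximal solution to $\cH$ from $\xi$ is $(T,J,\varepsilon)$-close to some solution to $\cH_{\delta n}$ from $\xi'$.
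\end{definition}

If the second requirement is imposed only for right-continuous $n$, we obtain the weaker property of {\em strong robustness to right-continuous perturbations}. A property holds {\em at} $\xi$ if it holds for $K=\{\xi\}$, and {\em on} a set if it holds at each of its points.

A set $X$ is {\em invariant} if $\cH$ is forward complete from $X$ and all solutions from $X$ remain in $X$. If $\cH$ is forward complete from $K$, the set $R(K)$ of points reached from $K$ is invariant.

We need the following form of the sequential compactness property of \cite{GT}. The distance $d$ compares jump times and flow arcs (Appendix A). A proof is included in Appendix B.

\begin{lemma}\label{le:comp}
Let $C'\subset C$ and $D'\subset D$, and let $\cH$ be forward complete from $\xi$. Let $x_i$ be compact solutions to $(C',f,D',g)_{\delta_in_i}$ of length at most $N$, where $0\le\delta_i\to0$ and $x_i(0,0)\to\xi$. Then a subsequence converges in $d$ to a compact solution to $(\cl{C'},f,\cl{D'},g)$ from $\xi$. The same holds for the restrictions of maximal solutions to $\{t+j\le N\}$, which are compact for large $i$.
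\end{lemma}

Let $\cH$ be forward complete from $K$. If $K$ is compact, the lemma shows that $\cH$ is robust for $K$, and that the set reached by solutions of length at most $N$ is compact. Hence $R(K)$ is $\sigma$-compact if $K$ is.

\section{Implementations and their robustness}

\subsection{A test for a given implementation}

We use the definition of \cite{BDC} with the maps $f$ and $g$ kept fixed, so that an implementation only decides between flowing and jumping.

\begin{definition}[Implementation]
Let $C_I\subset C$ and $D_I\subset D$, with $C_I\cup D_I=C\cup D$. The system $\cH^I=(C_I,f,D_I,g)$ is an implementation of $\cH$ if it has a unique maximal solution from each point of $C\cup D$, and that solution is also maximal for $\cH$.
\end{definition}

\begin{lemma}\label{le:impl}
For sets as above, $\cH^I$ is an implementation if and only if
\[
D_I\cap V(C_I)=\varnothing\qquad\text{and}\qquad D\cup V(C)\subset D_I\cup V(C_I).
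\]
\end{lemma}

\begin{proof}
If the first condition fails, two maximal solutions start at the same point. If the second fails, some trivial solution is maximal for $\cH^I$ but not for $\cH$.

Conversely, two solutions from the same point can only separate if one jumps where the other flows, and the first condition excludes this. A maximal solution to $\cH^I$ that is not complete is either unbounded on its last interval, or ends outside $D_I\cup V(C_I)$ and hence outside $D\cup V(C)$. In both cases it is maximal for $\cH$.
\end{proof}

In particular, the {\em jumping-first} and {\em flowing-first} systems
\[
\cH^D=(C\setminus D,f,D,g),\qquad \cH^C=(C,f,D\setminus V(C),g)
\]
are implementations.\footnote{In \cite{BDC}, $\cH^C$ is defined with the set $C^*\supset V(C)$ of points at which $f$ belongs to the tangent cone of $C$. By Lemma~\ref{le:impl}, that system is an implementation exactly when $D\setminus C^*=D\setminus V(C)$, and then the two definitions agree.} Every implementation satisfies $C\setminus D\subset C_I$ and $D\setminus V(C)\subset D_I$, so that
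\begin{equation}\label{eq:sand}
C_0\subset\cl{C_I}\subset C,\qquad D_0\subset\cl{D_I}\subset D .
\end{equation}

\begin{proposition}\label{pr:test}
Let $\cH$ be forward complete from a compact set $K$. An implementation $\cH^I$ is robust at $\xi\in K$ if and only if its maximal solution $\phi_\xi$ does not meet $\cl{D_I}\cap V(\cl{C_I})$. If $\cH^I$ is robust at every point of $K$, then it is robust for $K$.
\end{proposition}

\begin{proof}
Suppose that $\phi_\xi$ avoids this set for every $\xi\in K$. Its flow points are then outside $\cl{D_I}$, and its jump points are outside $V(\cl{C_I})$. So every solution to $(\cl{C_I},f,\cl{D_I},g)$ from $\xi$ is a truncation of $\phi_\xi$. Let $x_i$ be maximal solutions to $\cH^I_{\delta_in_i}$ from $K+\delta_i\B$, with $\delta_i\to0$. By Lemma~\ref{le:comp}, a subsequence of their restrictions to $\{t+j\le T+J\}$ converges to a truncation of some $\phi_\xi$, $\xi\in K$. Thus no such sequence can violate Definition~\ref{def:rob}, and $\cH^I$ is robust for $K$. This includes the case $K=\{\xi\}$.

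It remains to prove necessity. Let $p=\phi_\xi(t^*,j)\in\cl{D_I}\cap V(\cl{C_I})$, and let $\delta>0$.

Suppose that $\phi_\xi$ flows from $(t^*,j)$ for a time $r>0$. Choose $q\in D_I$ with $|q-p|\le\delta$, and put $e_1(t,j)=q-p$ for $t\ge t^*$. A perturbed solution follows $\phi_\xi$ up to $(t^*,j)$ and jumps there.

Suppose instead that $\phi_\xi$ jumps at $(t^*,j)$. Let $z:[0,r]\to\cl{C_I}$ be a flow from $p$. Choose a step function $q:[0,r)\to C_I$ with $|q-z|\le\delta$ and $|f(q)-f(z)|\le\delta$. At $(t^*+t,j)$, $0\le t<r$, put $e_1=q(t)-z(t)$ and $e_2=f(z(t))-f(q(t))$. A perturbed solution follows $\phi_\xi$ up to $(t^*,j)$ and then follows $z$.

In both cases $r$ does not depend on $\delta$, and no extension of the perturbed solution is $(t^*+r,j+1,r/2)$-close to a truncation of $\phi_\xi$.
\end{proof}

\begin{corollary}\label{co:table}
Let $X$ be invariant.
\begin{enumerate}
\item[(i)] $\cH^C$ is robust on $X$ if and only if $X\cap D_0\cap V(C)=\varnothing$.
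\item[(ii)] $\cH^D$ is robust on $X$ if and only if $X\cap D\cap V(C_0)=\varnothing$.
\item[(iii)] If $C$ has no isolated points, all implementations are robust on $X$ if and only if $X\cap D\cap V(C)=\varnothing$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{pr:test} and \eqref{eq:sand} give everything except necessity in (iii). If $p\in X\cap D\cap V(C)$, take $C_I=C\setminus\{p\}$ and $D_I=(D\setminus V(C))\cup\{p\}$. This is an implementation by Lemma~\ref{le:impl}. It is not robust at $p$, since $\cl{C_I}=C$.
\end{proof}

\subsection{A hybrid control system example}\label{sec:ex1}

Consider the plant $\dot x_p=u$, with $u=0$ and a controller with state $(\theta,a)$. For $x=(x_p,\theta,a)$, let $f=(0,1,0)$, $C=\R^3$, and
\[
D=\{\theta\in[1,2]\}\cup\{\theta\in[4,5],\ x_p+a\ge0\},\qquad
g(x)=\begin{cases}(x_p,3,\theta-1), & \theta\in[1,2],\\ (x_p,6,0), & \theta\in[4,5],\end{cases}
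\]
with the controller components of $g$ extended continuously. A maximal solution from the origin is complete and has at most two jumps. Each jump is preceded by a flow whose duration lies in $[1,2]$.

{\em Strong robustness.} Given such a solution and a small $\eta>0$, move each of these durations to the nearest point of $[1+\eta,2-\eta]$. Run the equations \eqref{eq:pert} with the resulting jump times, from any point of $\delta\B$. On a bounded horizon, the run differs from the unperturbed run with the same jump times by $O(\delta)$, uniformly in the times and in $n$. For $\delta$ small relative to $\eta$, the measured $\theta$ lies in the required interval at each jump. At the second jump, the measured value of $x_p+a$ is at least $\eta-O(\delta)>0$. So the run is a solution to $\cH_{\delta n}$, and it is $(T,J,O(\eta))$-close to the given solution. Hence $\cH$ is strongly robust for $K=\{0\}$.

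{\em Robustness analysis.} The solution to $\cH^D$ jumps at $t=1$, which gives $a=0$, and again at $t=2$. Now measure $x_p$ with the constant error $-\delta$, that is, let $e_1=-e_3=(-\delta,0,0)$. The first jump is unchanged. After it, the measured value of $x_p+a$ is $-\delta$ forever, so there is no second jump. This solution is not $(4,1,1)$-close to any solution to $\cH^D$ from the origin.

All the hypotheses of \cite[Prop.~4.2]{BDC} hold here, and its conclusion fails. The approximating solutions have to postpone the first jump, which $\cH^D$ cannot do. The proof in \cite{BDC} uses a positive lower bound on the distance from a nominal jump point to states at which the implementation flows, but that distance can be zero.

\subsection{An example with no robust implementation}\label{sec:ex2}

Choosing another implementation does not always help. On $\R^4$, with $x=(\theta,a,v_1,v_2)$, let $f=(1,0,0,0)$ and
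\begin{align*}
\R^4\setminus C={}&\{\theta\in(2,3)\cup(6,7)\cup(10,11)\}\cup\{\theta\in(13,14),\ a+v_1<0\},\\
D={}&\{\theta\in[1,3]\cup[5,7]\cup[10,11]\}\cup\{\theta\in[9,10],\ |v_2-av_1|\ge v_1^2\}\\
&\cup\{\theta\in[13,14],\ v_1\le|a|\}.
\end{align*}
Let $g$ be continuous and equal to
\[
(4,\theta,0,0),\quad(8,a,0,0),\quad(12,10-\theta,0,0),\quad(16,0,0,0)
\]
for $\theta$ in $[1,3]$, $[5,7]$, $[9,11]$, $[13,14]$, respectively. A maximal solution from the origin is complete, has $v=(v_1,v_2)=0$, and has three or four jumps. Again each jump is preceded by a flow whose duration lies in $[1,2]$.

{\em Strong robustness.} Move the durations to the nearest points of $[1+2\eta,2-2\eta]$, and let $s_1,s_2,\dots$ be the resulting jump times. Consider two runs of the equations \eqref{eq:pert}: one with these jump times, and one in which only $s_1$ is replaced by $s_1+\eta$. For $\delta$ small relative to $\eta$, both runs satisfy all the constraints on $\theta$. They also satisfy $a+v_1>0$ and $v_1<|a|$ for $\theta\in[13,14]$, since there the measured values obey $a\ge\eta-O(\delta)$ and $v=O(\delta)$.

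Only the constraint $|v_2-av_1|\ge v_1^2$ at the third jump remains. The measured $v$ at that jump is the same in both runs, because $v$ was reset at the common time $s_2$. The measured values $a,a'$ differ by $\eta+O(\delta)$. If both runs violated the constraint, we would have $v_1\ne0$ and $|a-a'|<2|v_1|=O(\delta)$, which is false for small $\delta$. So one run is a solution, and $\cH$ is strongly robust for $\{0\}$.

{\em Robustness analysis.} In any implementation, the third jump starts from a point $(\theta,a,0,0)$ with $\theta\in[9,10]$. If $\theta<10$, this point is in $V(C_0)$, because $(\theta',a,s,as)\in C\setminus D$ for $\theta'\in[9,10)$ and $s\neq0$. If $\theta=10$, the solution later reaches $(13,0,0,0)$. That point is in $D_0\cap V(C_0)$, because for $\theta'\in(13,14)$ the point $(\theta',0,s,0)$ is in $D\setminus C$ if $s<0$ and in $C\setminus D$ if $s>0$. By Proposition~\ref{pr:test} and \eqref{eq:sand}, no implementation is robust for $\{0\}$.

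\section{Exact conditions for robustness}

\subsection{Existence of robust implementations}

At a point of $D_0\cap V(C_0)$, noise can impose either decision on every implementation. The next theorem shows that, on an invariant set, there is no other obstruction at a single initial point.

\begin{theorem}\label{th:main}
For an invariant set $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] $X\cap D_0\cap V(C_0)=\varnothing$.
\item[(b)] For every $\xi\in X$, some implementation is robust at $\xi$.
\item[(c)] For every $\sigma$-compact $K\subset X$ and every $\sigma$-finite Borel measure $\mu$ on $K$, some implementation is robust at $\mu$-almost every point of $K$.
\end{enumerate}
\end{theorem}

The implementation will be described by a switching function. Tangencies are removed by the classical combination of the theorems of Sard and Fubini. The difficulty is that moving the switching surface also moves the earlier jumps, and with them the arc whose tangency was to be removed. We therefore use corrections that vanish on all the arcs already treated.

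\begin{proof}
Taking $K=\{\xi\}$ shows that (c) implies (b). Proposition~\ref{pr:test} and \eqref{eq:sand} show that (b) implies (a). Assume (a). We may replace $X$ by $R(K)$, and $\mu$ by a finite measure with the same null sets. Thus $X$ is $\sigma$-compact and $\mu$ is a finite measure on $X$.

For $p\in X$, let $z_p$ be the maximal flow in $C$ from $p$; if there is none, define only $z_p(0)=p$. Let $W$ be the set of pairs $(p,t)$ for which $z_p(t)$ is defined. By Lemma~\ref{le:comp} and uniqueness of flows, $W$ is closed in $X\times\R_{\ge0}$ and $(p,t)\mapsto z_p(t)$ is continuous on $W$.

\medskip
{\em Step 1: a family of implementations.} Let $\Sigma=C_0\cap D_0$ and $\Omega=\R^n\setminus\Sigma$. Write $X\cap\Sigma$ as an increasing union of compact sets $S_m$, $m\ge1$. Choose $r_m\in(0,1/m]$ so small that the compact set
\[
Q_m=\{z_p(t):p\in S_m,\ (p,t)\in W,\ t\le r_m\}
\]
lies in $\Sigma+\frac1m\B$. By (a), no point of $S_m$ is in $V(C_0)$. So the continuous function $p\mapsto\max_{t\le r_m}\dist(z_p(t),C_0)$ has a lower bound $c_m>0$ on the compact set $\{p\in S_m:(p,r_m)\in W\}$. Put $L_m=\{x\in Q_m:\dist(x,C_0)\ge c_m\}$. Then $L_m\subset\Omega$, and
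\begin{equation}\label{eq:Lm}
\text{every flow in $C$ of duration $r_m$ from $S_m$ meets $L_m$.}
\end{equation}

The compact sets $L_m$ form a locally finite family in $\Omega$. Hence
\[
A_+=(D_0\cap\Omega)\cup\bigcup_mL_m,\qquad A_-=C_0\cap\Omega
\]
are disjoint and closed in $\Omega$. Let
\[
\mathcal M=\{h\in C^\infty(\Omega):h=1\text{ on }A_+,\ h=-1\text{ on }A_-\}.
\]
Every closed subset of $\Omega$ is the zero set of a nonnegative smooth function. If $\chi_\pm$ are such functions for $A_\pm$, then $(\chi_--\chi_+)/(\chi_-+\chi_+)\in\mathcal M$, so $\mathcal M$ is not empty. For $h\in\mathcal M$, define
\[
C_h=\{x\in(C\cup D)\cap\Omega:h(x)<0\},\qquad D_h=(C\cup D)\setminus C_h .
\]
The set $D_h$ is closed. Since $C\setminus D\subset A_-$, we have $D_h\subset D$. Since $C_h\cap D_0=\varnothing$, we have $C_h\subset C$ and $C_h\cap D\subset V(C)$. Since $\{h<0\}$ is open, $V(C_h)=C_h\cap V(C)$. By Lemma~\ref{le:impl}, $\cH^h=(C_h,f,D_h,g)$ is an implementation.

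\medskip
{\em Step 2: the set to be avoided.} Let
\[
Z_h=\{x\in\Omega:h(x)=0,\ \nabla h(x)\cdot f(x)\le0\}.
\]
We claim that $X\cap D_h\cap V(\cl{C_h})\subset Z_h$. Note that $h\le0$ on $\cl{C_h}\cap\Omega$, and let $p\in X\cap D_h$, $p\notin Z_h$. If $p\in\Sigma$, then by \eqref{eq:Lm} every flow in $C$ from $p$ meets some $L_m$, where $h=1$. If $p\in\Omega$, then either $h(p)>0$, or $h(p)=0$ and $\nabla h(p)\cdot f(p)>0$. In each case every flow in $C$ from $p$ meets $\{h>0\}$, so $p\notin V(\cl{C_h})$.

By Proposition~\ref{pr:test}, it now suffices to find $h\in\mathcal M$ such that the solution to $\cH^h$ from $\mu$-almost every point avoids $Z_h$.

\medskip
{\em Step 3: one correction.} The first jump time of the solution to $\cH^h$ from $p\in X$ is
\[
\tau_h(p)=\min\{t:(p,t)\in W,\ z_p(t)\in D_h\},
\]
with $\min\varnothing=\infty$. Its sublevel sets are closed in $X$, so $\tau_h$ is Borel. Define
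\[
\sigma_h=\min\{\tau_h,1\},\qquad \Gamma_h(p)=z_p([0,\sigma_h(p)]),\qquad
G_h(p)=\begin{cases}g(z_p(\tau_h(p))), & \tau_h(p)\le1,\\ z_p(1), & \tau_h(p)>1.\end{cases}
\]
The map $G_h:X\to X$ is Borel. Each application of $G_h$ advances $t+j$ by at least one. So the range of the solution from $\xi$ is the union of the arcs $\Gamma_h(G_h^k(\xi))$, $k\in\N$.

{\em Claim.} Let $h\in\mathcal M$, let $P$ be compact with $P\cap Z_h=\varnothing$, let $\nu$ be a finite Borel measure on $X$, and let $\eta>0$. Then there are $h'\in\mathcal M$, arbitrarily close to $h$ in $C^\infty(\Omega)$, and compact sets $E\subset X$ and $P'\supset P$, such that
\begin{itemize}
\item $h'=h$ and $\nabla h'=\nabla h$ on $P\cap\Omega$;
\item $P'\cap Z_{h'}=\varnothing$;
\item $\nu(X\setminus E)<\eta$, and $\Gamma_{h'}(p)\subset P'$ for all $p\in E$.
\end{itemize}

To prove this, take a nonnegative $\chi\in C^\infty(\Omega)$ with zero set $A_+\cup A_-\cup(P\cap\Omega)$. Let $U=\{\chi>0\}$ and $h_\lambda=h+\lambda\chi\in\mathcal M$, $\lambda\in\R$. On $\Omega\setminus U$ both $\chi$ and $\nabla\chi$ vanish, and this set does not meet $Z_h$. Therefore $Z_{h_\lambda}\subset U$ for every $\lambda$.

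Call $(p,\lambda)\in X\times\R$ {\em exceptional} if $p\in U$ and $h_\lambda(p)=0$, or if for some $t>0$ the point $q=z_p(t)$ satisfies
\[
q\in U,\qquad h_\lambda(q)=0,\qquad \nabla h_\lambda(q)\cdot f(q)=0.
\]
The exceptional pairs form the union of the projections of two locally closed subsets of $W\times\R$. This union is $\sigma$-compact, hence Borel.

Fix $p$. The function $\psi(t)=-h(z_p(t))/\chi(z_p(t))$ is $C^1$ on the relatively open set of times at which $z_p(t)\in U$. There,
\[
h_\lambda(z_p(t))=\chi(z_p(t))\,(\lambda-\psi(t)).
\]
If $(p,\lambda)$ is exceptional, then $\lambda=\psi(0)$ or $\lambda$ is a critical value of $\psi$. By Sard's theorem for $C^1$ functions of one variable, these $\lambda$ form a Lebesgue null set. By Fubini's theorem, there are arbitrarily small $\lambda$ for which $(p,\lambda)$ is exceptional only for $p$ in a $\nu$-null Borel set $Y$. Fix such a $\lambda$, and let $h'=h_\lambda$.

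If $p\notin Y$, then $\Gamma_{h'}(p)\cap Z_{h'}=\varnothing$. Indeed, $h'<0$ along $z_p$ before the time $\tau=\tau_{h'}(p)$. So a common point can only be $q=z_p(\tau)$, with $q\in U$ and $h'(q)=0$. The case $\tau=0$ is exceptional. If $\tau>0$, then $\nabla h'(q)\cdot f(q)\ge0$, and $q\in Z_{h'}$ forces equality, which is also exceptional.

By Lusin's theorem, there is a compact set $E\subset X\setminus Y$ with $\nu(X\setminus E)<\eta$ on which $\sigma_{h'}$ is continuous. Then $P'=P\cup\bigcup_{p\in E}\Gamma_{h'}(p)$ is compact and does not meet $Z_{h'}$. This proves the Claim.

\medskip
{\em Step 4: iteration.} Start with any $h_0\in\mathcal M$ and $P_0=\varnothing$. Apply the Claim repeatedly, obtaining $(h_i,P_i,E_i)$ from $(h_{i-1},P_{i-1})$. Group the applications into consecutive rounds, where round $m$ consists of $m$ applications with $\eta=1/m^2$. The first application of each round uses $\nu=\mu$. If application $i$ uses $\nu$, the next one in the same round uses the image of $\nu|_{E_i}$ under $G_{h_i}$.

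Take the corrections so small that $h_i$ converges in the Fr\'echet space $C^\infty(\Omega)$. The limit $h$ belongs to $\mathcal M$. The sets $P_i$ increase, so $h=h_i$ and $\nabla h=\nabla h_i$ on $P_i\cap\Omega$. It follows that $P_i\cap Z_h=\varnothing$ and $P_i\cap D_h=P_i\cap D_{h_i}$. Therefore
\[
\Gamma_h(p)=\Gamma_{h_i}(p)\subset P_i,\qquad G_h(p)=G_{h_i}(p)\qquad(p\in E_i).
\]

Each application in round $m$ discards a mass smaller than $1/m^2$. So, for $\xi$ outside a set of $\mu$-measure smaller than $1/m$, the points $\xi,G_h(\xi),\dots,G_h^{m-1}(\xi)$ lie in the successive sets $E_i$ of that round. The first $m$ arcs of the solution from such a $\xi$ avoid $Z_h$. Fixing $k$ and letting $m\to\infty$, we see that $\Gamma_h(G_h^k(\xi))$ avoids $Z_h$ for almost every $\xi$. A union over $k$ completes the proof.
\end{proof}

Overlap of the flow and jump sets has been used to guarantee that noisy solutions exist \cite{SGT,Hee}. It also yields robust implementations, with an error bound.

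\begin{corollary}\label{co:lin}
Let $X$ be invariant and $X\cap C_0\cap D_0=\varnothing$, which is the case if $X\subset\inte C\cup\inte D$. Then (a)--(c) hold. If $f$ and $g$ are locally Lipschitz, the implementation in (c) can be chosen with the following property. For $\mu$-almost every $\xi$ and every $(T,J)$ there are $M,\delta^*>0$ such that, for $\delta\in(0,\delta^*]$ and admissible $n$, every maximal perturbed solution from $\xi+\delta\B$ is $(T,J,M\delta)$-close to a nominal solution of the implementation from $\xi$.
\end{corollary}

\begin{proof}
The set $\inte D$ does not meet $C_0$. The set $\inte C$ is contained in $V(C)$, so it does not meet $D_0$. Since $V(C_0)\subset C_0$, the first assertions follow.

Take $h$ as constructed above, and a point $\xi$ whose solution $\phi$ avoids $Z_h$. Suppose that the bound fails. Then there are $\delta_i\to0$ and maximal perturbed solutions from $\xi+\delta_i\B$ that are not $(T,J,i\delta_i)$-close to any truncation of $\phi$. By Lemma~\ref{le:comp} and the proof of Proposition~\ref{pr:test}, we may assume that their restrictions $y_i$ to $\{t+j\le T+J\}$ converge to a truncation of $\phi$, with $k$ jumps.

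We show by induction on $j\le k$ that the initial times and states of the $j$th intervals of $y_i$ and $\phi$ differ by $O(\delta_i)$. This holds for $j=0$; assume it for $j$. Let $u_i$ and $u\le\infty$ be the durations of the two intervals. Then $\lim u_i\le u$, with equality if $j<k$. Let $z$ be the unconstrained flow from the initial state of the interval of $\phi$. By Gronwall's inequality, the $j$th arc of $y_i$, shifted to start at time zero, differs from $z$ by $O(\delta_i)$ on $[0,u_i]$.

Suppose that $u_i\to u$. Then $q=z(u)$ is a jump point of $\phi$, and $q\in\Omega\setminus Z_h$. If $h(q)>0$, then $u=0$, and $u_i=0$ for large $i$. Otherwise $h\circ z$ vanishes at $u$ with positive derivative. If $u_i>u$, the flow constraint gives $h(z(u_i))\le O(\delta_i)$, so $u_i\le u+O(\delta_i)$. If $j<k$, the jump constraint gives $h(z(u_i))\ge-O(\delta_i)$, so $u_i\ge u-O(\delta_i)$. Since $g$ is locally Lipschitz, this gives the induction step.

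Finally, stop $\phi$ after the time $\min\{u_i,u\}$ in its $k$th interval. The estimates above show that this truncation is at distance $O(\delta_i)$ from $y_i$, a contradiction.
\end{proof}

For example, let $C\cup D=\R^n$, let $f$ and $g$ be locally Lipschitz, and let $\dot z=f(z)$ have no finite escape times. For every $\lambda>0$, Corollary~\ref{co:lin} applies to $(C+\lambda\B,f,D,g)$ with $X=\R^n$. Take for $\mu$ the sum of Lebesgue measure and countably many atoms. Then, after an arbitrarily small enlargement of the flow set, one implementation has a linear error bound almost everywhere and at all points of a prescribed countable set. This covers both examples of \cite[Sec.~3]{BDC}, with the timer of the reset controller allowed to range over $\R$. It includes the initial points at which the original systems have no robust implementation.

\medskip
{\em Sharpness.} On $X=\R^2$, let $f=(1,0)$, $g=(-7,1)$, and
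\[
C=\{x_1\le7,\ |x|\ge1\},\qquad D=\{x_1\ge6\}\cup2\B\cup\big((-5,2)+\B\big).
\]
Here $\inte C\cup\inte D=\R^2$, so Corollary~\ref{co:lin} applies. Every maximal solution jumps to $(-7,1)$. From there, the solution to $\cH^D$ reaches $(-5,1)\in D\cap V(C_0)$, and the solution to $\cH^C$ reaches $(0,1)\in D_0\cap V(C)$. Thus neither $\cH^D$ nor $\cH^C$ is robust at any point.

Moreover, no implementation is robust at every point of $\{-3\}\times[0,3]$. If one were, its first jump time would be continuous on this segment. But that time takes values in $[1,5]\cup[9,10]$. It lies in the first interval at $(-3,0)$, and in the second at $(-3,3)$. So the exceptional set in (c) cannot be removed.

\subsection{Relationship with strong robustness}

In Sections~\ref{sec:ex1} and~\ref{sec:ex2}, strong robustness is achieved by adjusting an earlier jump. When no earlier choice is available, it has local consequences.

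\begin{lemma}\label{le:local}
Let $\cH$ be strongly robust to right-continuous perturbations at $\xi$. Let $\phi$ be a maximal solution from $\xi$ that does not meet $D\cap V(C)$ before $(t^*,j)$, and let $p=\phi(t^*,j)$. Then
\begin{equation}\label{eq:S}
p\in\inte(C\cup D),\qquad p\notin V(C)\setminus\inte C,\qquad p\notin D\cap V(C_0).
\end{equation}
If $\cH$ is strongly robust at $\xi$, then also $p\in\inte C\cup\inte D$.
\end{lemma}

\begin{proof}
We use the initial point $\xi$ and perturbations that vanish before $(t^*,j)$. Every perturbed solution then agrees with $\phi$ up to $(t^*,j)$, as far as it is defined. Let $\delta>0$ be arbitrary.

If $p\notin\inte(C\cup D)$, take $q\in p+\delta\B$ outside $C\cup D$, and put $e_1(t,j)=q-p$ for $t\ge t^*$. No perturbed solution continues beyond $(t^*,j)$, whereas $\phi$ does. If $p\in V(C)\setminus\inte C$, do the same with $q\notin C$. No perturbed solution flows from $(t^*,j)$, whereas some nominal solution does. Both cases contradict the hypothesis.

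Let $p\in D\cap V(C_0)$, and let $z:[0,r]\to C_0$ be a flow from $p$. Some nominal solution jumps at $(t^*,j)$. For a contradiction, it suffices to prevent all perturbed solutions from jumping on $[t^*,t^*+r)\times\{j\}$. Their flows need not be unique, so we smooth $f$ by a dither signal, a classical device \cite{ZS}.

Measure time from $t^*$. Choose a right-continuous step function $q:[0,r)\to C\setminus D$, with finitely many steps, such that $|q-z|\le\delta/2$ and $|f(q)-f(z)|\le\delta/2$. Choose $\eta\in(0,\delta/2)$ such that, for all $t$, the ball $q(t)+2\eta\B$ does not meet $D$, and $|f(q(t)+u)-f(q(t))|\le\delta/2$ for $|u|\le\eta$. Let $\rho$ be a smooth probability density supported in $\eta\B$, and define the smooth map $\bar f(x)=\int f(x+u)\rho(u)\,du$. Let $u_0,u_1,\ldots\in\eta\B$ be a sequence whose empirical measures converge weakly to $\rho(u)\,du$. On $[0,r)$, put
\[
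e_1=q-z+u_{\lfloor Nt\rfloor},\qquad e_2=f(z)-\bar f(q).
\]
These signals are right-continuous and bounded by $\delta$. If $y$ is a perturbed flow from $p$, then $w=y-z$ satisfies
\[
\dot w=f(q+w+u_{\lfloor Nt\rfloor})-\bar f(q),\qquad w(0)=0.
\]
For large $N$, all such $w$ satisfy $|w|<\eta$. Otherwise, stop them when $|w|$ first equals $\eta$, and take a uniformly convergent subsequence as $N\to\infty$. For every continuous $F$, we have $\int_a^bF(u_{\lfloor Nt\rfloor})\,dt\to(b-a)\int F\rho$. Approximating $q+w$ by step functions, we find that the limit solves $\dot w=\bar f(q+w)-\bar f(q)$, $w(0)=0$. The only solution is $w=0$, but the limit reaches $|w|=\eta$. So, for large $N$, the measured state stays in $q+2\eta\B$, and no jump is possible.

Finally, let $p\notin\inte C\cup\inte D$. We use a blocking signal of the kind in \cite[Ex.~3.2]{Hee}. Take $q\notin D$ and $q'\notin C$ in $p+\delta\B$. Put $e_1(t^*,j)=q-p$, and $e_1(t,j)=q'-p$ for $t>t^*$. Neither a jump nor a flow is possible at $(t^*,j)$, so $\cH$ is not strongly robust at $\xi$.
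\end{proof}

\begin{proposition}\label{pr:inv}
For an invariant set $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cH$ is strongly robust to right-continuous perturbations for every compact $K\subset X$.
\item[(b)] $X\subset\inte(C\cup D)$, and both $\cH^C$ and $\cH^D$ are robust on $X$.
\item[(c)] Every $p\in X$ satisfies \eqref{eq:S}.
\end{enumerate}
Moreover, $\cH$ is strongly robust for every compact $K\subset X$ if and only if these conditions hold and $X\subset\inte C\cup\inte D$.
\end{proposition}

\begin{proof}
A point of $\inte(C\cup D)$ belongs to $D_0$ exactly when it is not in $\inte C$. So (b) and (c) are equivalent by Corollary~\ref{co:table}. Lemma~\ref{le:local}, with $(t^*,j)=(0,0)$, shows that (a) implies (c), and gives necessity in the last assertion.

Assume (c). Let $x$ be a compact solution from $\xi\in X$. Let $\xi_i'\to\xi$ and $\delta_i\to0$, and let $n_i$ be right-continuous. For large $i$ we construct solutions $y_i$ to $\cH_{\delta_in_i}$ from $\xi_i'$ with $d(y_i,x)\to0$. As in \cite{CGT}, we proceed one interval at a time. The initial measured state is in $C\cup D$ for large $i$. Suppose that $y_i$ has been built up to the start of interval $j$, with time and state converging to those of $x$. Let $z:[0,u]\to\R^n$ be the $j$th arc of $x$, and let $q=z(u)$.

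{\em Flow.} If $u>0$, then $z([0,u))\subset\inte C$ by \eqref{eq:S}. Fix $u'<u$, and choose $\lambda>0$ with $z([0,u'])+2\lambda\B\subset C$. Follow a Carath\'eodory solution of the perturbed differential equation for the time $u'$, stopping if its distance from $z$ reaches $\lambda$. For large $i$ the flow constraint holds. By Lemma~\ref{le:comp} and uniqueness, the distance from $z$ tends to zero, so these arcs are eventually not stopped. Letting $u'\to u$ slowly with $i$, we obtain arcs that converge to $z$, with end points tending to $q$. If $u=0$, no flow is needed.

{\em Jump.} Suppose that $x$ jumps from $q$. Choose $\lambda>0$ with $q+2\lambda\B\subset C\cup D$. For some $r>0$ and all large $i$, the solution of the differential equation can be continued inside $q+\lambda\B$ for a further time $r$. Let $s_i$ be the infimum of the further times at which the measured state is in $D$, with $s_i=r$ if there is none. Before $s_i$, the measured state is in $C\setminus D$. If $s_i\not\to0$, Lemma~\ref{le:comp} gives $q\in V(C_0)$, contrary to \eqref{eq:S}. So $s_i\to0$. By right-continuity, the measured state at $s_i$ is in $D$. Let $y_i$ jump there. The new state tends to $g(q)$, which completes the induction.

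If $X\subset\inte C\cup\inte D$, the construction works for all admissible $n_i$. If $q\in\inte D$, jump at once. If $q\in\inte C$, take $q+2\lambda\B\subset C$, and jump at any time in $[s_i,s_i+1/i]$ at which the measured state is in $D$.

It remains to prove uniformity. Suppose that the requirement of Definition~\ref{def:strong} fails for some $K,\varepsilon,T,J$, along sequences $\delta_i\to0$, $n_i$, $\xi_i$, $\xi_i'$ and maximal solutions $x_i$ from $\xi_i$. By Lemma~\ref{le:comp}, we may assume that the restrictions of $x_i$ to $\{t+j\le T+J\}$ converge to a compact solution $x$ from $K$. The solutions $y_i$ built for this $x$ are $(T,J,\varepsilon)$-close to $x_i$ for large $i$, a contradiction.
\end{proof}

Thus strong robustness on $X$ requires both conditions (i) and (ii) of Corollary~\ref{co:table}. Either of them implies \eqref{eq:main}, and the sharpness example satisfies \eqref{eq:main} while violating both. When the interiors of the flow and jump sets are disjoint, no invariance is needed.

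\begin{proposition}\label{pr:disj}
Let $\inte C\cap\inte D=\varnothing$, and let $\cH$ be forward complete from a compact set $K$. Then $\cH$ is strongly robust to right-continuous perturbations for $K$ if and only if, from each point of $K$, the maximal solution is unique and remains in $\inte(C\cup D)$. In that case every implementation is robust at each point of $K$, and for $K$.
\end{proposition}

\begin{proof}
Assume the strong robustness property, and let $\phi$ be the maximal solution to $\cH^D$ from $\xi\in K$. It meets $D$ only at its jump points. So if it meets $D\cap V(C)$, it does so at a first point $p$. By Lemma~\ref{le:local}, $p\in\inte C$ and $p\notin V(C_0)$. The flow from $p$ therefore meets $(\inte C)\setminus C_0$. This is an open subset of $C\cap D$, and so is empty, a contradiction. Hence $\phi$ avoids $D\cap V(C)$, and it is the only maximal solution from $\xi$. Lemma~\ref{le:local} now applies at all its points, and places them in $\inte(C\cup D)$.

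Conversely, uniqueness implies that $X=R(K)$ does not meet $D\cap V(C)$. By Proposition~\ref{pr:test} and \eqref{eq:sand}, every implementation is robust on $X$ and for $K$. Since $X\subset\inte(C\cup D)$, Proposition~\ref{pr:inv} completes the proof.
\end{proof}

Right-continuous perturbations are the natural class in this last case. Strong robustness to all admissible perturbations would confine the solution to the disjoint open sets $\inte C$ and $\inte D$, by Lemma~\ref{le:local}. Every flow would then end in $\inte C\subset V(C)$, and by uniqueness no jump could follow a flow.

\section{Conclusions}

For hybrid systems with closed sets, continuous maps and unique flows, the existence of a robust implementation at each point of an invariant set is equivalent to the local condition \eqref{eq:main}. Under that condition, one implementation serves almost all initial points, for a prescribed $\sigma$-finite measure on a $\sigma$-compact subset. It may have to differ from both the jumping-first and the flowing-first rule, and it cannot always serve all points. Strong robustness has been characterized on invariant sets, and its right-continuous version also for flow and jump sets with disjoint interiors. Without such a restriction, it does not guarantee any robust implementation. All these results concern finite horizons, and the proof of Theorem~\ref{th:main} does not give a finite procedure for computing the switching function.

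\appendix

\section{Solutions and their closeness}

We follow the conventions of \cite{BDC}. A {\em hybrid arc} $x$ is defined on a finite or infinite union of sets $I_j\times\{j\}$, where $I_j=[t_j,t_{j+1}]$ and $0=t_0\le t_1\le\cdots$. A last interval may be open on the right. Each $x(\cdot,j)$ is locally absolutely continuous. The arc is a {\em solution} to \eqref{eq:H} if $x(0,0)\in C\cup D$ and the following hold.
\begin{itemize}
\item If $t_j<t_{j+1}$, then $\dot x=f(x)$ almost everywhere on $I_j$, and $x(t,j)\in C$ for all $t\in[t_j,t_{j+1})$. These values $x(t,j)$ are the {\em flow points}.
\item If $(t_{j+1},j+1)\in\dom x$, then the {\em jump point} $p=x(t_{j+1},j)$ is in $D$, and $x(t_{j+1},j+1)=g(p)$.
\end{itemize}
Solutions to \eqref{eq:pert} are defined in the same way, with the constraints imposed on the measured state.

A {\em truncation} is a restriction to an initial part of the domain. A solution is {\em maximal} if it is not a proper truncation of another one; every solution extends to a maximal one. It is {\em complete} if its domain is unbounded, and {\em compact} if its domain is compact. Its {\em length} is the supremum of $t+j$ on its domain.

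Two arcs $x,y$ are {\em $(T,J,\varepsilon)$-close} if, for each $(t,j)\in\dom x$ with $t\le T$ and $j\le J$, there is $(s,j)\in\dom y$ with $|t-s|<\varepsilon$ and $|x(t,j)-y(s,j)|<\varepsilon$, and the same holds with $x$ and $y$ exchanged.

Let $x,y$ be compact arcs with $k$ jumps each, and with interval end points $t_j$ and $s_j$. Extend $x(\cdot,j)$ and $y(\cdot,j)$ by constants to continuous functions $x^j$ and $y^j$ on $\R_{\ge0}$. Define
\[
d(x,y)=\max\Big\{\max_{j\le k+1}|t_j-s_j|,\ \max_{j\le k}\,\sup_{t\ge0}|x^j(t)-y^j(t)|\Big\}.
\]
If the numbers of jumps differ, put $d(x,y)=\infty$. If $d(x,y)<\varepsilon$, then $x$ and $y$ are $(T,J,\varepsilon)$-close for all $(T,J)$: given $t$, take the point $s$ of $[s_j,s_{j+1}]$ nearest to $t$.

\section{Proof of Lemma~\ref{le:comp}}

Pass to a subsequence in which the number of jumps is constant and the interval end points converge. Since $x_i(0,0)$ is within $\delta_i$ of $C'\cup D'$, we have $\xi\in\cl{C'}\cup\cl{D'}$.

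Suppose that, up to the start of interval $j$, the sequence converges to a solution to $(\cl{C'},f,\cl{D'},g)$ that ends at $p$. Then $p\in R(\{\xi\})$. By forward completeness, the flow in $C$ from $p$, if there is one, does not escape in finite time. Let $M\ge|p|$ bound it for times up to $N$.

Stop the $j$th arc of $x_i$ if its norm reaches $M+1$. The stopped arcs are uniformly Lipschitz, so a subsequence converges uniformly. If the limit has positive duration, it solves $\dot z=f(z)$ and lies in $\cl{C'}\subset C$. In any case it is bounded by $M$, so the arcs are not stopped for large $i$. If a jump follows, the limit ends at a point $q\in\cl{D'}$, and the states after the jump tend to $g(q)$. Induction on $j$ proves the first assertion.

Now suppose that the restriction of a maximal solution to $\{t+j\le N\}$ is not compact. Then the solution ends with a bounded half-open interval. It is unbounded there, since otherwise it would extend to the end point. If this happened for infinitely many $i$, there would be compact truncations with end points tending to infinity, contrary to the first assertion. \qed

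\end{document}
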